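# A Nearly Independent Outgroup Can Dictate the Maximum Likelihood Ingroup Tree under Discrete Site Rates, but Not under the General Markov Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Rooting with an outgroup presumes that sufficiently unrelated taxa leave the ingroup tree alone. We study this presumption for maximum likelihood applied to site-pattern frequencies, measuring relatedness by the mutual information between ingroup and outgroup.

Under the general Markov model the presumption is correct. Each ingroup has a threshold below which, for outgroups of any size, every optimal tree restricts to an optimal ingroup tree. The same holds for a fixed reversible rate matrix and a single rate, provided that the ingroup fits the model.

With discrete gamma or free rates, as in GTR+Γ, the presumption fails completely. For every ingroup in which all patterns have positive probability, and every target tree, some outgroup with arbitrarily small mutual information forces the target on the ingroup. These outgroups are large and adversarial, and the proof lets rates and edge lengths range without bound. For the Jukes–Cantor model with discrete gamma rates, we also show that just two outgroup taxa, exactly independent of the ingroup, turn the correct tree into a wrong one for suitable four-taxon ingroups. In that example each group is generated by the model, with the same shape parameter.

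## 1 Introduction

We ask when maximum likelihood can safely be used with an outgroup. Suppose that an alignment contains a group of beetles and a group of ferns, and that at any site the ferns reveal almost nothing about the beetles. One expects the inferred relationships among the beetles to be the same with or without the ferns.

Outgroup rooting depends on this expectation. The outgroup is added to locate a root on the ingroup tree, and if the tree itself changes, the root belongs to a different tree.

Ackerman, Brown and Loker [1] formalized the expectation for distance methods and called it *outgroup independence*. They proved that UPGMA has the property, while distant outliers can make neighbour joining return any ingroup topology. Much of phylogenetic practice, however, uses likelihood, usually with rates that vary across sites. We show that the same divide runs through likelihood methods, and that the choice of substitution model decides the side.

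We first give three closure properties of a model that together imply outgroup independence (Theorem 1). The general Markov model has all three, so the guarantee holds for it however badly either group fits. A fixed reversible rate matrix with a single rate, such as Jukes–Cantor, protects every ingroup that fits it (Theorem 2).

Our main result is that adding discrete gamma or free rates removes this protection. If every ingroup pattern has positive probability, then a large, nearly independent outgroup can impose *any* topology on the ingroup (Theorem 3). This includes ingroups that fit the model perfectly, and it holds with the rate matrix, the rate distribution and the edge lengths all freely optimized. The outgroup acts as a filter: it selects a small fraction of the sites, and likelihood then ignores the ingroup's signal at all the others.

A wrong tree does not require an adversary. Under Jukes–Cantor with discrete gamma rates, two outgroup taxa whose site rates are drawn afresh can make likelihood inconsistent on a four-taxon ingroup that it resolves correctly alone (Theorem 4).

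## 2 Previous work

Our definitions, and the plan of deriving independence from three properties, are adapted from [1]. Cueto and Matsen [7] showed that one added taxon can remove every nontrivial split of a balanced minimum evolution tree. Changes caused by added taxa have been observed in simulations with outgroups [8] and in likelihood analyses of real data [6].

Likelihood is known to fail under unmodelled rate variation. Chang [5] proved inconsistency when variation across sites is ignored. Kolaczkowski and Thornton [10] and Štefankovič and Vigoda [16] studied rates that also vary across lineages. Mixtures on one tree can mimic another tree [12, 15], although GTR with continuous gamma rates is generically identifiable [2]. The closest biological precedent is that of Inagaki et al. [9], who traced a long-branch artefact to shifts in site rates between distant groups. In our results the ingroup alone may be correctly modelled and correctly resolved, and all of the damage is done by taxa that carry almost no information about it. We know of no earlier theorem of this kind for likelihood.

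Several of our tools have precedents. Mossel and Roch [13] classify sites by rate using pairs of leaves joined by disjoint paths. We apply that statistic to an arbitrary competing tree. The chain-rule step in Theorem 1 resembles Piani's superadditivity argument for relative entropy [14]. We also use flattening ranks [3], Lake's invariants [11], and perturbation from a degenerate tree, as in [5, 16].

## 3 Preliminaries

Fix an alphabet $\Sigma$ with $q\ge2$ letters. A *data set* is a pair $(X,P)$, where $X$ is a finite set of taxa and $P$ is a distribution on $\Sigma^X$. It records the pattern frequencies of an alignment, or their limit as the alignment grows. Trees are unrooted and binary. For $Y\subseteq X$, we write $T|Y$ for the restricted tree and $P_Y$ for the marginal. The Kullback–Leibler divergence is $\mathrm{KL}$.

**Definition 1** (Model, ML tree). *A* model *assigns to each tree $T$ on $X$ a nonempty set $\mathcal M_T$ of strictly positive distributions on $\Sigma^X$, with closure $\overline{\mathcal M}_T$. Put*
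$$D(P,T)=\inf_{Q\in\mathcal M_T}\mathrm{KL}(P\|Q),\qquad D(P)=\min_T D(P,T).$$
*An* ML tree *of $P$ is a tree that attains this minimum.*

The log-likelihood per site equals $-\mathrm{KL}(P\|Q)$ up to a term depending only on $P$, so this is the usual notion.

**Lemma 1.** *The function $D(\cdot,T)$ is continuous, and $D(P,T)$ is the minimum of $\mathrm{KL}(P\|\cdot)$ over $\overline{\mathcal M}_T$. In particular, if all ML trees of $P$ have the same restriction to a set of taxa, then so do those of all data sets near $P$.*

*Proof.* The map $Q\mapsto\mathrm{KL}(P\|Q)$ is continuous into $[0,\infty]$, which gives the statement about the minimum. As an infimum of continuous functions, $D(\cdot,T)$ is upper semicontinuous. It is lower semicontinuous because $\mathrm{KL}$ is jointly lower semicontinuous and $\overline{\mathcal M}_T$ is compact. The last claim follows since there are finitely many trees. □

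Let $\chi(s,t)=s\log(s/t)-s+t$, so that $0\le\chi(s,t)\le(s-t)^2/t$ and $\mathrm{KL}(P\|Q)=\sum_x\chi(P(x),Q(x))$. Merging outcomes cannot increase divergence, so for every event $E$,
$$\mathrm{KL}(P\|Q)\ge\chi(P(E),Q(E)).\tag{1}$$
Consequently,
$$\mathrm{KL}(P\|Q)\le B\ \text{ and }\ P(E)\ge p>0\quad\Longrightarrow\quad Q(E)\ge e^{-(B+1)/p}.\tag{2}$$
We write $\mathrm{kl}(\eta,w)$ for the divergence between Bernoulli distributions with means $\eta$ and $w$.

**Definition 2** (Rates across sites). *Take a tree with positive edge lengths $t_e$, an irreducible reversible rate matrix $R$ with stationary distribution $\pi$, and a finitely supported distribution $\mu$ on $[0,\infty)$ that is not concentrated at $0$. Let $Q_r$ be the leaf distribution of the stationary process with transition matrices $e^{rt_eR}$. Then $Q=\int Q_r\,d\mu(r)$ is a* rates-across-sites distribution.

We write $t(u,v)$ for the length of the path between $u$ and $v$.

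**Definition 3** (Standard model). *A* standard model *consists of the rates-across-sites distributions with arbitrary edge lengths, $R\in\mathcal G$ and $\mu\in\mathcal R$, where:*

1. *Either all matrices in $\mathcal G$ have the same stationary distribution, or every positive distribution is stationary for some member of $\mathcal G$.*
2. *For some $g\ge2$, the family $\mathcal R$ is either the* discrete gamma *family with $g$ categories and free shape $\alpha$ [17], or the* free-rate *family of all distributions on at most $g$ positive rates [18]. A free proportion of invariable sites may be added to either.*

The first condition covers Jukes–Cantor, Kimura's models, HKY, GTR and the empirical amino acid matrices.

The discrete gamma rates $r_1<\dots<r_g$ have weight $1/g$ each. They are the conditional means of a mean-one gamma variable on its $g$ quantile intervals. They average to $1$, and all tend to $1$ as $\alpha\to\infty$.

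As $\alpha\to0$ we have $r_2/r_1\to\infty$. Indeed, the density of the logarithm of the gamma variable is at most $\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)\to0$, so its quantiles satisfy $x_{3/(2g)}/x_{1/g}\to\infty$. Moreover $r_1\le x_{1/g}$ and $r_2\ge x_{3/(2g)}/2$.

## 4 Outgroup independence and total volatility

An *extension* of an ingroup $(X,P_X)$ is a data set $(X\cup O,P)$ with marginal $P_X$ on $X$, where the outgroup $O$ is disjoint from $X$. We regard the outgroup as distant when the mutual information
$$I(X;O)=\mathrm{KL}(P\,\|\,P_X\otimes P_O)$$
is small. If the two groups are separated by one edge of a Markov process, then $I(X;O)$ is at most the mutual information between the ends of that edge. A long edge therefore gives a distant outgroup, whatever happens beyond it.

**Definition 4** (Outgroup independence). *A model is* outgroup independent at $(X,P_X)$ *if there is an $\varepsilon>0$ such that, for every extension with $I(X;O)<\varepsilon$, every ML tree restricts to an ML tree of $P_X$. It is* outgroup independent *if this holds at every data set.*

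The threshold may not depend on the outgroup, not even on its size. In this respect the requirement is stronger than the one in [1].

**Definition 5** (Total volatility). *A model is* totally volatile at $(X,P_X)$ *if, for every tree $S$ on $X$ and every $\varepsilon>0$, there is an extension with $I(X;O)<\varepsilon$ all of whose ML trees restrict to $S$.*

## 5 The general Markov model is outgroup independent

### 5.1 Properties

The first property says that the model survives the removal of taxa. It plays the role of locality in [1].

**Definition 6** (Restriction). *A model is* closed under restriction *if $Q\in\mathcal M_T$ implies $Q_Y\in\overline{\mathcal M}_{T|Y}$ for every nonempty set $Y$ of leaves.*

The second says that the model can describe two unrelated groups at once. It plays the role of richness.

**Definition 7** (Products). *A model is* closed under products *if, whenever $Q_1\in\mathcal M_{T_1}$ and $Q_2\in\mathcal M_{T_2}$ have disjoint taxon sets, $Q_1\otimes Q_2\in\overline{\mathcal M}_T$ for some tree $T$.*

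The third says that observing the outgroup gives the model no new ways to fit the ingroup.

**Definition 8** (Conditioning). *A model is* closed under conditioning *if, for every tree $T$ on $X\cup O$, every $Q\in\mathcal M_T$ and every $o\in\Sigma^O$, the conditional distribution $Q(\cdot\mid o)$ lies in $\overline{\mathcal M}_{T|X}$.*

### 5.2 A class of outgroup-independent models

**Theorem 1.** *Every model that is closed under restriction, products and conditioning is outgroup independent.*

*Proof.* Let $P$ extend $P_X$, put $I=I(X;O)$, and let $P_o$ be the conditional distribution of the ingroup given the outgroup pattern $o$. For any $Q_1$ on $\Sigma^X$ and $Q_2$ on $\Sigma^O$,
$$\mathrm{KL}(P\|Q_1\otimes Q_2)=I+\mathrm{KL}(P_X\|Q_1)+\mathrm{KL}(P_O\|Q_2).$$
Closure under products gives $D(P)\le I+D(P_X)+D(P_O)$.

For any $Q\in\mathcal M_T$, the chain rule gives
$$\mathrm{KL}(P\|Q)=\mathrm{KL}(P_O\|Q_O)+\sum_oP_O(o)\,\mathrm{KL}\big(P_o\,\|\,Q(\cdot\mid o)\big).$$
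By closure under restriction, the first term is at least $D(P_O)$. By closure under conditioning, the divergences in the sum are at least $D(P_o,T|X)$. If $T$ is an ML tree of $P$, then $D(P_O)$ cancels between the two bounds, leaving
$$\sum_oP_O(o)\,D(P_o,T|X)\le I+D(P_X).\tag{3}$$

Suppose that $S=T|X$ is not an ML tree of $P_X$, and choose $\Delta$ with $D(P_X)<\Delta<D(P_X,S)$. By Lemma 1 and Pinsker's inequality, there is a $\beta>0$ such that $D(P',S)>\Delta$ whenever $\mathrm{KL}(P'\|P_X)\le\beta$. We have $\sum_oP_O(o)\mathrm{KL}(P_o\|P_X)=I$, so Markov's inequality bounds the left side of (3) below by $(1-I/\beta)\Delta$.

This contradicts (3) once $I$ is below a threshold depending only on $P_X$ and $S$. Take the least threshold over the finitely many trees $S$. □

For $h\ge q$, the *general Markov model with $h$ hidden states* gives the leaves states in $\Sigma$ and the internal vertices states in a set of size $h$. Its members are the leaf marginals of distributions proportional to
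$$\prod_v\omega_v(\sigma_v)\prod_{uv}\omega_{uv}(\sigma_u,\sigma_v),$$
with arbitrary positive factors on the vertices and edges. Normalizing from the leaves towards a root turns the factors into transition matrices. Thus $h=q$ gives the usual general Markov model [4], with positive parameters.

**Corollary 1.** *The general Markov model with any fixed number $h\ge q$ of hidden states is outgroup independent.*

*Proof.* Summing over the state of a leaf, or fixing it, leaves a positive function of the state of its neighbour. Absorb this function into the neighbour's factor. If the neighbour is internal, it now has degree two, and summing it out gives a positive factor on the merged edge. Repeating this proves closure under restriction and conditioning.

For products, subdivide an edge of each tree with a vertex that copies the state of one endpoint, which is a limit of positive factors. Join the two new vertices by an edge with a constant factor. A one-leaf tree needs no subdivision. Theorem 1 now applies. □

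## 6 Single-rate models protect ingroups that fit them

A fixed rate matrix need not give a model that is closed under conditioning. Its conditional distributions still lie in the general Markov model, and this suffices when the ingroup fits.

**Theorem 2.** *Consider the model with one fixed irreducible reversible rate matrix, a single rate and arbitrary edge lengths. If $P_X\in\mathcal M_{S_0}$, then $S_0$ is the only ML tree of $P_X$, and the model is outgroup independent at $P_X$.*

*Proof.* The model is closed under restriction. It is closed under products, by joining two trees with an edge whose length tends to infinity. Let $D'$ denote the function $D$ for the general Markov model with $h=q$. Since $D(P_X)=0$, the derivation of (3) gives
$$\sum_oP_O(o)\,D'(P_o,T|X)\le I$$
for every ML tree $T$ of an extension. Both claims follow, the second by the rest of the proof of Theorem 1, once we show that $D'(P_X,S)>0$ for all $S\ne S_0$.

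Choose four taxa on which $S_0$ induces $ab|cd$ and $S$ induces $ac|bd$. Arrange their joint distribution as a matrix with rows $(x_a,x_c)$ and columns $(x_b,x_d)$. For a general Markov distribution on $S$, or a limit of such distributions, this matrix has rank at most $q$.

For $P_X$ the matrix equals $(M_a\otimes M_c)^{\mathsf T}\Lambda\,(M_b\otimes M_d)$. Here the $M$'s are the transition matrices of the quartet's pendant edges, and $\Lambda$ is diagonal, listing the joint probabilities of the states at its two internal vertices. All three factors are invertible, so the rank is $q^2>q$. □

## 7 Standard models with rate variation are totally volatile

Our outgroup will be constant at a few sites and random at all the others. To explain it, the model must use two groups of rates with an enormous ratio. The ingroup varies even at the slow sites, so its edges must be long enough to be saturated at the fast ones. Only the slow sites then bear on its topology, and we are free to choose them.

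The estimates must hold for every competing tree, including trees that interleave the two groups and use nearly reducible rate matrices. We therefore measure time by the flow across a cut of the alphabet. For $\emptyset\ne A\subsetneq\Sigma$, put
$$\varphi_A=\sum_{i\in A,\,j\notin A}\pi_iR_{ij},\qquad \psi_A(t)=1-e^{-\varphi_At}.$$

**Lemma 2.** *Let $R$ be irreducible and reversible, with $\pi_i\ge\delta$ for all $i$, and let $M_t=e^{tR}$.*

1. *$M_t(i,i)\ge\pi_i\ge\delta$.*
2. *From any state, the probability of being on the other side of the cut $A$ at time $t$ is at most $\psi_A(t)/\delta$.*
3. *$1-M_t(i,i)\ge\delta\,\psi_{\{i\}}(t)$.*
4. *If $\varphi=\min_A\varphi_A$, then $|M_t(i,j)-\pi_j|\le\delta^{-1}e^{-\varphi t/q^2}$.*

*Proof.* Part 1 holds because every term in the spectral expansion of $M_t(i,i)$ is nonnegative, and the stationary term is $\pi_i$.

From any state, the rate of crossing the cut is at most $\varphi_A/\delta$. Part 2 follows since $1-e^{-s/\delta}\le(1-e^{-s})/\delta$.

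For part 3, let $y(t)=1-M_t(i,i)$. The forward equation, part 1 and the bound $R_{ji}\le\varphi_{\{i\}}/\delta$ give $y'\ge\varphi_{\{i\}}(1-y/\delta)$. Hence $y\ge\delta(1-e^{-\varphi_{\{i\}}t/\delta})\ge\delta\psi_{\{i\}}(t)$.

For part 4, a function on $\Sigma$ whose values span an interval of length $1$ has variance at most $1$. It also has a gap of at least $1/q$ between two consecutive values, and the cut at that gap shows that its Dirichlet form is at least $\varphi/q^2$. So the spectral gap is at least $\varphi/q^2$, and the spectral expansion gives the bound. □

We now construct the data. Fix a positive distribution $\pi^*$ on $\Sigma$, a number $\eta\in(0,1)$, and distributions $P_{\rm slow}$ and $P_{\rm fast}$ on $\Sigma^X$, with $P_{\rm slow}$ strictly positive. For an outgroup of $2m$ taxa, let $C$ give the constant pattern $(s,\dots,s)$ probability $\pi^*_s$, and put
$$P^m=\eta\,P_{\rm slow}\otimes C+(1-\eta)\,P_{\rm fast}\otimes(\pi^*)^O.\tag{4}$$
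Here $\pi^Y$ denotes the distribution of independent letters with law $\pi$ on the taxa of $Y$.

**Lemma 3** (Filtering). *For infinitely many $m$, let $Q^m$ be a rates-across-sites distribution on a tree $T_m$ on $X\cup O$, with rate distribution $\mu_m$ and stationary distribution $\pi_m$. Suppose that $\mathrm{KL}(P^m\|Q^m)\le B$. Along a subsequence, there are initial intervals $L_m$ of $[0,\infty)$ with $\mu_m(L_m\setminus\{0\})>0$ such that:*

1. *$\mu_m(L_m)\to\bar w$ and $\pi_m\to\pi$ for some $\bar w$ and $\pi$.*
2. *The ingroup marginal $Q^m_{\rm slow}$ of $Q^m$, conditioned on the rate lying in $L_m$, converges to some $Q_{\rm slow}$.*
3. $\displaystyle\liminf_m\mathrm{KL}(P^m\|Q^m)\ge\mathrm{kl}(\eta,\bar w)+\eta\,\mathrm{KL}(P_{\rm slow}\|Q_{\rm slow})+(1-\eta)\,\mathrm{KL}(P_{\rm fast}\|\pi^X).$

*Proof.* Each outgroup taxon has law $\pi^*$ under $P^m$ and law $\pi_m$ under $Q^m$. By (2), all entries of $\pi_m$ are at least some $\delta>0$ that does not depend on $m$. Let $A$ be a cut of minimum flow $\varphi$ for the rate matrix of $Q^m$, and write $\psi=\psi_A$.

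*Pairing the outgroup.* Pair the outgroup taxa so that the connecting paths in $T_m$ have the least total number of edges. These $m$ paths are edge-disjoint, since two paths that share an edge can be re-paired more cheaply. As $T_m$ is binary, they are also vertex-disjoint. Let their lengths be $\ell_1,\dots,\ell_m$, and put
$$f(r)=\sum_j\psi(r\ell_j).$$
This function is increasing and concave, with $f(0)=0$.

Let $\gamma=\frac12\min_s\pi^*_s$. Let $E_0$ be the event that the outgroup is constant, and let $E_1$ be the event that the cut separates the letters of at least $\gamma m$ pairs. Under $(\pi^*)^O$, the pairs are separated independently, each with probability at least $2\gamma$. Thus, for each ingroup pattern $x$,
$$P^m(x,E_0)\to\eta P_{\rm slow}(x),\qquad P^m(x,E_1)\to(1-\eta)P_{\rm fast}(x).\tag{5}$$

*The two events require different rates.* Write $Q_r$ for the component of $Q^m$ at rate $r$. We claim that
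$$Q_r(E_1)\le\frac{f(r)}{\delta\gamma m},\qquad Q_r(E_0)\le e^{-\delta^2f(r)/2}.\tag{6}$$
The first bound follows from Lemma 2(2) and Markov's inequality.

For the second, root $T_m$ at an ingroup leaf, and reveal the paths in order of nondecreasing depth of their top vertices. No earlier path contains a descendant of the top of path $j$. Given the earlier paths and the state $i$ at that top, the two arms of path $j$ therefore evolve independently from $i$. The shorter arm ends in $i$ with probability at least $\delta$. The longer arm ends in another letter with probability at least $\delta\psi(r\ell_j/2)\ge\delta\psi(r\ell_j)/2$, by Lemma 2(3) and the minimality of $A$. So pair $j$ agrees with conditional probability at most $1-\delta^2\psi(r\ell_j)/2$. Multiplying these bounds proves (6).

Define $L_m=\{r:f(r)\le\sqrt m\}$. By (6), $Q_r(E_1)=o(1)$ uniformly for $r\in L_m$, and $Q_r(E_0)=o(1)$ uniformly for $r\notin L_m$.

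*The ingroup is saturated outside $L_m$.* Fix distinct $a,b\in X$. Let $E$ be the event that $E_0$ holds and the cut separates the letters of $a$ and $b$. Then $P^m(E)\ge\eta\min_xP_{\rm slow}(x)$. By (2), $Q^m(E)\ge\beta$ for a constant $\beta\in(0,1)$, so some rate $r_1$ in the support of $\mu_m$ has $Q_{r_1}(E)\ge\beta$. By (6) and Lemma 2(2),
$$f(r_1)\le K:=2\delta^{-2}\log(1/\beta),\qquad \varphi\,r_1t(a,b)\ge\delta\beta.$$
In particular $r_1\in L_m\setminus\{0\}$ for large $m$. If $r\notin L_m$, then $r>r_1$, and concavity gives $\sqrt m<f(r)\le Kr/r_1$. Hence
$$\varphi\,r\,t(a,b)\ge\delta\beta\sqrt m/K.$$

The tree $T_m|X$ has fewer than $2|X|$ edges. So, for $r\notin L_m$, every two ingroup taxa are separated in it by an edge with $\varphi rt_e\ge\delta\beta\sqrt m/(2|X|K)$. Replace the transition matrix of each such edge by the matrix whose rows all equal $\pi_m$. By Lemma 2(4), this changes the ingroup distribution by $o(1)$, and it makes the ingroup taxa independent. The ingroup marginal of $Q_r$ is therefore $\pi_m^X+o(1)$, uniformly for $r\notin L_m$.

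*The divergence.* With $w_m=\mu_m(L_m)$, we have shown that
$$Q^m(x,E_0)\le w_mQ^m_{\rm slow}(x)+o(1),\qquad Q^m(x,E_1)\le(1-w_m)\pi_m^X(x)+o(1).\tag{7}$$
Pass to a subsequence on which parts 1 and 2 hold. Merge outcomes into the cells $(x,E_0)$, the cells $(x,E_1)$, and one remaining cell. The remaining cell has $P^m$-probability $p_m\to0$, so it contributes at least $p_m\log p_m=o(1)$ to the divergence. By (5) and (7), the lower limit of the divergence is at least
$$\sum_x\eta P_{\rm slow}(x)\log\frac{\eta P_{\rm slow}(x)}{\bar wQ_{\rm slow}(x)}+\sum_x(1-\eta)P_{\rm fast}(x)\log\frac{(1-\eta)P_{\rm fast}(x)}{(1-\bar w)\pi^X(x)}.$$
This is the bound in part 3. □

The slow sites must now identify the target tree. Rate mixtures can sometimes mimic other trees [15], so we choose a distribution that they cannot mimic.

**Lemma 4.** *Fix a tree $S$ on $X$, an irreducible reversible matrix $R^*$, and $\delta>0$. Let $P_\theta$ be the single-rate distribution with matrix $R^*$ on $S$, with all edges of length $\theta$. For all sufficiently small $\theta>0$, no rates-across-sites distribution on a tree $S'\ne S$, with all stationary probabilities at least $\delta$, is within total variation distance $\theta^2$ of $P_\theta$.*

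*Proof.* All implied constants depend only on $\delta$, $R^*$ and $|X|$. Suppose that $Q$ is such a distribution. Choose four taxa on which $S$ induces $ab|cd$ and $S'$ induces $ac|bd$, and restrict to them.

Fix a letter $s$. Call a vertex *marked* if its state is not $s$, and say that an edge *flips* if exactly one of its ends is marked. Let $Z$ be the set of marked leaves.

In the quartet for $Q$, let $t_a,t_b,t_c,t_d$ be the pendant lengths and $t_0$ the central length. Put $p_e=\psi_{\{s\}}(rt_e)$, a function of the rate. By Lemma 2, an edge flips with probability at most $p_e/\delta$, whatever the state of the end nearer the root. Also, for every set $Y$ of leaves,
$$Q_r(Z=Y)\ge\delta^6\prod_{u\in Y}p_u,\qquad Q_r(Z=\{b,d\})\ge\delta^6p_0.\tag{8}$$
For the first bound, put both internal vertices in state $s$. For the second, mark only the internal vertex next to $b$ and $d$, and let every leaf copy its neighbour.

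The same reasoning applies to $P_\theta$ on $ab|cd$, whose five edges have length $\Theta(\theta)$. It shows that $P_\theta(Z=Y)=\Theta(\theta)$ when $|Y|=1$ or $Y=\{a,b\}$. When $Y=\{u,v\}$ with $u\in\{a,b\}$ and $v\in\{c,d\}$, two edges must flip, so $P_\theta(Z=Y)=O(\theta^2)$. These estimates also hold for $Q$, since it is within $\theta^2$ of $P_\theta$.

Write $\mathbb E$ for the average over the rate distribution of $Q$. By (8), for $u\in\{a,b\}$ and $v\in\{c,d\}$,
$$\mathbb Ep_u,\ \mathbb Ep_v=O(\theta),\qquad \mathbb Ep_0=O(\theta^2),\qquad \mathbb E[p_up_v]=O(\theta^2).\tag{9}$$

On $ac|bd$, the event $Z=\{a,b\}$ requires a flip in each cherry. Its probability at rate $r$ is at most $\delta^{-2}(p_a+p_c)(p_b+p_d)$. With (9), this gives $\mathbb E[p_ap_b]+\mathbb E[p_cp_d]=\Omega(\theta)$. Exchanging $(a,b)$ with $(c,d)$ if necessary, we may assume that
$$\mathbb E[p_ap_b]=\Omega(\theta).\tag{10}$$

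The event $Z=\{c\}$ requires a flip on the edge of $c$, on the central edge, or on the edges of both $a$ and $d$. Its probability at rate $r$ is at most $\delta^{-2}(p_c+p_0+p_ap_d)$. With (9), this gives $\mathbb Ep_c=\Omega(\theta)$.

Put $\lambda=t_c/t_a$. If $\varphi_{\{s\}}rt_a\le1$, then $p_c\le2\lambda p_a$. Otherwise $p_a>1/2$. In both cases,
$$p_c\le2\lambda p_a+2p_ap_c.$$
Averaging and using (9) shows that $\lambda=\Omega(1)$. Concavity gives $p_c\ge\min(\lambda,1)\,p_a$, so (10) implies $\mathbb E[p_bp_c]=\Omega(\theta)$. For small $\theta$ this contradicts (9). □

Given a standard model and a strictly positive $P_X$, let $\pi^*$ be the common stationary distribution of $\mathcal G$ if there is one. Otherwise let $\pi^*$ be the average of the one-taxon marginals of $P_X$.

**Theorem 3.** *Every standard model is totally volatile at every strictly positive $P_X$. More precisely, for every tree $S$ on $X$ and every $\varepsilon>0$, there is an extension $P$ such that:*

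1. *$I(X;O)<\varepsilon$.*
2. *Each individual outgroup taxon is independent of the entire ingroup.*
3. *Every ML tree of $P$ restricts to $S$.*

*For free rates, the outgroup marginal $P_O$ can also be made to belong to the model. For discrete gamma rates, this can be achieved together with 2 and 3, though without 1, provided that $P_X(s,\dots,s)>\pi^*_s/g$ for every letter $s$.*

*Proof.* Choose $R^*\in\mathcal G$ with stationary distribution $\pi^*$. Take $\theta$ as in Lemma 4, with $\delta=\frac12\min_s\pi^*_s$, and put $P_{\rm slow}=P_\theta$. Choose $\eta>0$ with $\eta\le1/g$, with $\eta\le\min_xP_X(x)$, and with binary entropy $H(\eta)<\varepsilon$. Then
$$P_{\rm fast}=\frac{P_X-\eta P_{\rm slow}}{1-\eta}$$
is a distribution, and the data set $P^m$ of (4) extends $P_X$.

Given which of the two terms of (4) is used, the groups are independent, so $I(X;O)\le H(\eta)$. Each outgroup taxon has law $\pi^*$ in both terms. This proves 1 and 2. We show that 3 holds for all large $m$.

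Let $w=\eta$ for free rates and $w=1/g$ for discrete gamma rates, and put
$$B^*=\mathrm{kl}(\eta,w)+(1-\eta)\,\mathrm{KL}\big(P_{\rm fast}\,\|\,(\pi^*)^X\big).$$

*A tree that achieves $B^*$.* For arbitrarily large $K$, the family $\mathcal R$ contains a distribution with mass $w$ at some $\rho>0$ and the remaining mass in $[K\rho,\infty)$. Use it with the matrix $R^*$. Give the edges of $S$ length $\theta/\rho$, and give the edges of any tree on $O$ length $1/(\rho\sqrt K)$. Join the midpoints of two edges, one from each tree, by an edge of length $K/\rho$. As $K\to\infty$, the resulting distribution converges to
$$w\,P_{\rm slow}\otimes C+(1-w)\,(\pi^*)^X\otimes(\pi^*)^O.$$
The divergence of $P^m$ from this limit is at most $B^*$, which is the divergence obtained when the choice of term is also observed. By Lemma 1, $D(P^m)\le B^*$.

*No other ingroup topology does.* Suppose that for infinitely many $m$ there is a tree $T_m$ with $T_m|X\ne S$ and $D(P^m,T_m)\le B^*$. Choose $Q^m\in\mathcal M_{T_m}$ with $\mathrm{KL}(P^m\|Q^m)\le B^*+1/m$. Lemma 3 gives
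$$B^*\ge\mathrm{kl}(\eta,\bar w)+\eta\,\mathrm{KL}(P_{\rm slow}\|Q_{\rm slow})+(1-\eta)\,\mathrm{KL}(P_{\rm fast}\|\pi^X).\tag{11}$$

The first term is at least $\mathrm{kl}(\eta,w)$. For free rates this is immediate, since $\mathrm{kl}(\eta,w)=0$. For discrete gamma rates, $L_m$ contains the slowest positive category and any invariable sites, so $\bar w\ge1/g=w\ge\eta$.

The last term is at least its counterpart in $B^*$. If the stationary distribution is fixed, then $\pi=\pi^*$. Otherwise $\pi^*$ is the average one-taxon marginal of both $P_X$ and $P_{\rm slow}$, hence also of $P_{\rm fast}$. It therefore minimizes $\mathrm{KL}(P_{\rm fast}\|\pi^X)$ over $\pi$.

So (11) forces $Q_{\rm slow}=P_{\rm slow}$, and comparing one-taxon marginals gives $\pi=\pi^*$. For large $m$ in the subsequence, $Q^m_{\rm slow}$ is then a rates-across-sites distribution on $T_m|X\ne S$, with stationary probabilities at least $\delta$, and within $\theta^2$ of $P_\theta$. This contradicts Lemma 4 and proves 3.

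*An outgroup that fits.* Suppose that $\eta=w$, and fix a large $m$. In (4), replace $C$ by the distribution at rate $\rho$ on the outgroup tree constructed above. Replace $(\pi^*)^O$ by the mixture on that tree over the remaining rates. The outgroup marginal now belongs to the model. The ingroup marginal, property 2 and the bound $I(X;O)\le H(\eta)$ are unchanged. The new data converge to $P^m$ as $K\to\infty$, so 3 persists for large $K$ by Lemma 1.

For free rates, $\eta=w$ already holds. For discrete gamma rates, take $\eta=1/g$ from the start. As $\theta\to0$, the distribution $P_\theta$ concentrates on constant patterns with weights $\pi^*_s$. The stated condition therefore makes $P_{\rm fast}$ nonnegative for small $\theta$, and the proofs of 2 and 3 apply unchanged. □

By Lemma 1, conclusion 3 holds on a neighbourhood of $P$. If sites are sampled independently from $P$, then almost surely likelihood returns $S$ on the ingroup for all sufficiently long initial segments of the alignment.

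The failure is not caused by the model being too rich. With $h=gq$ hidden states, recording a letter and a category, the closure of the model in Corollary 1 contains every rates-across-sites distribution with $g$ categories. That larger model is outgroup independent. What a standard model lacks is the ability to forget a site's rate along a long edge.

## 8 Two independent outgroup taxa suffice for a wrong tree

We now remove the adversary. The two groups evolve under the same model, and the only departure from that model is that each site draws its rate separately in each group.

In this section the model is Jukes–Cantor on four letters, with $g\ge2$ discrete gamma categories, a free shape parameter and no invariable sites. At rate $1$, the ends of a path of length $t$ differ with probability
$$p(t)=\tfrac34\big(1-e^{-4t/3}\big).$$
This function is increasing and $1$-Lipschitz, and $p(t)=t+O(t^2)$. Given the rate, disagreements on edge-disjoint paths are independent [13, Proposition 1].

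**Theorem 4.** *Fix $\alpha>0$ and $\ell>0$. Let $P_O$ be generated with shape $\alpha$ on two taxa $y,z$ at distance $\ell$. There is an ingroup distribution $P_X$, generated with the same shape on the tree $ac|bd$ with positive edge lengths, such that:*

1. *The only ML tree of $P_X$ is $ac|bd$.*
2. *Every ML tree of $P_X\otimes P_O$ restricts to $ab|cd$.*

*Proof.* We first prove 1 for all positive edge lengths, using Lake's invariant [11]. Identify $\Sigma$ with $\mathbb Z_2^2$, let $\xi$ and $\zeta$ be distinct nontrivial characters, and put $F(i,j)=\xi(i)\zeta(j)-\zeta(i)\xi(j)$.

If $a,b$ form a cherry, then $F(x_a,x_b)$ has mean zero given the state of their common neighbour. So $F(x_a,x_b)F(x_c,x_d)$ has mean zero throughout $\overline{\mathcal M}_{ab|cd}$. On $ac|bd$ at rate $r$, its mean is $2\lambda_a\lambda_b\lambda_c\lambda_d(1-\lambda_0)>0$, where $\lambda_e=e^{-4rt_e/3}$ and $0$ denotes the central edge. Thus $D(P_X,ab|cd)>0$. Exchanging $b$ and $d$ excludes $ad|bc$.

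For 2, give the pendant edges of $a$ and $b$ length $\tau$, and the other three edges length $\sigma$. By Lemma 1, it suffices to prove 2 for $\sigma=0$ and some $\tau>0$. So let $\sigma=0$, in which case $x_c=x_d$ always, and write $P=P_X\otimes P_O$. Let $\kappa>1$ be the mean square of the true rates, and let $p_O\in(0,3/4)$ be the probability that $y$ and $z$ differ. We let $\tau\to0$.

*An upper bound for $ab|cd$.* The closure of the model contains single-rate distributions and allows edges of length zero or infinity. Use a single rate, give $y,z$ distance $p^{-1}(p_O)$, and attach them by an infinite edge. This fits $P_O$ exactly. On $ab|cd$, give the edges of $a$ and $b$ length $\tau$, those of $c$ and $d$ length $0$, and the central edge length $(\kappa-1)\tau^2/3$.

Both ingroup distributions are uniform within each of the following classes, and both give probability zero to $x_c\ne x_d$.

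| Class | Data | Fitted |
|---|---|---|
| $x_a=x_b=x_c$ | $1-2\tau+O(\tau^2)$ | $1-2\tau+O(\tau^2)$ |
| only $x_a$ differs | $\tau+O(\tau^2)$ | $\tau+O(\tau^2)$ |
| only $x_b$ differs | $\tau+O(\tau^2)$ | $\tau+O(\tau^2)$ |
| $x_a=x_b\ne x_c$ | $\kappa\tau^2/3+O(\tau^3)$ | $\kappa\tau^2/3+O(\tau^3)$ |
| $x_a,x_b,x_c$ distinct | $2\kappa\tau^2/3+O(\tau^3)$ | $2\tau^2/3+O(\tau^3)$ |

Since $\chi(s,t)\le(s-t)^2/t$, the first four classes contribute $O(\tau^3)$ to the divergence. Hence
$$D(P)\le\tfrac23\,\chi(\kappa,1)\,\tau^2+O(\tau^3).\tag{12}$$

*A lower bound for the other topologies.* By the symmetry between $c$ and $d$, it suffices to treat $ac|bd$. Suppose that, along a sequence $\tau\to0$, there are model distributions $Q$ on trees restricting to $ac|bd$ with
$$\mathrm{KL}(P\|Q)\le\tfrac56\,\chi(\kappa,1)\,\tau^2.\tag{13}$$
Pinsker's inequality gives $Q(E)-P(E)\to0$ for all events. By (1), $Q(E)=(1+o(1))P(E)$ whenever $P(E)=\Omega(\tau)$.

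Let $r_1<\dots<r_g\le g$ be the rates of $Q$. Every two ingroup taxa differ with probability tending to zero. Since $r_g\ge1$ has weight $1/g$, the diameter of the ingroup in the tree of $Q$ tends to zero.

For small $\tau$, the path from $y$ to $z$ avoids the subtree spanned by $X$. Otherwise $t(y,c)\le t(y,z)+o(1)$ along a subsequence, so that $Q(x_y\ne x_c)\le Q(x_y\ne x_z)+o(1)$. In the limit this says $3/4\le p_O$, which is false.

The events
$$U=\{x_a\ne x_c\},\qquad V=\{x_b\ne x_d\},\qquad W=\{x_y\ne x_z\}$$
are therefore independent under $Q$, given the rate. Since $P(U)=P(V)\sim\tau$ and the rates average to $1$, both $t(a,c)$ and $t(b,d)$ are asymptotic to $\tau$.

Pass to a subsequence on which $r_i\to\rho_i$ and $p(r_it(y,z))\to w_i$ for every $i$. The $\rho_i$ average to $1$ and the $w_i$ average to $p_O$. Moreover,
$$Q(U\cap W)=\Big(\frac1g\sum_i\rho_iw_i+o(1)\Big)\tau,\qquad P(U\cap W)=(p_O+o(1))\tau.$$
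The two coefficients must agree, which means that
$$\sum_{i,j}(\rho_i-\rho_j)(w_i-w_j)=0.$$
Both sequences are nondecreasing, so $\rho_1=\rho_g$ or $w_1=w_g$. In the second case, every $r_it(y,z)$ tends to the same positive finite number $p^{-1}(p_O)$, so again $\rho_1=\rho_g$. Thus all the rates of $Q$ tend to $1$.

It follows that $Q(U\cap V)\sim\tau^2$, whereas $P(U\cap V)\sim\kappa\tau^2$. By (1), $\mathrm{KL}(P\|Q)\ge(\chi(\kappa,1)-o(1))\tau^2$, contradicting (13). So for small $\tau$, every tree that does not restrict to $ab|cd$ has $D(P,T)\ge\frac56\chi(\kappa,1)\tau^2$. Comparison with (12) proves 2. □

Two taxa are the fewest possible. Suppose that $O$ is a single independent taxon with uniform letter frequencies. Then $\mathrm{KL}(P\|Q)\ge\mathrm{KL}(P_X\|Q_X)$, and equality is approached by lengthening its pendant edge. So $D(P,T)=D(P_X,T|X)$ for every tree $T$.

By Lemma 1, the wrong tree in Theorem 4 persists when the groups are joined by a sufficiently long finite edge, with the site rates redrawn at its outgroup end.

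## 9 Conclusions

Whether a nearly independent outgroup can disturb a likelihood tree depends on the model. The general Markov model is safe for every ingroup, and a fixed reversible matrix with a single rate is safe for ingroups that fit it. With discrete gamma or free rates, every strictly positive ingroup distribution can be driven to every topology. The cause is the assumption that a site keeps its rate across the whole tree, however long the edges. Checking the fit of each group separately need not reveal the problem, since both groups can fit exactly.

Our negative results concern data that violate this shared-rate assumption, and they do not contradict consistency when the whole data set follows the model. The proof of Theorem 3 gives no practical bound on the size of the outgroup, and it uses parameter values beyond the limits that software imposes. It also does not cover continuous gamma rates. We leave open how many outgroup taxa are needed to force a prescribed tree, and how much of the effect remains when rates and edge lengths are bounded.
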